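# Beyond Regression: The Price of Dropping Bellman Completeness in Offline Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) with a general critic class that represents the $Q$-function of every policy but need not be Bellman complete. With completeness, or with linear features, well-covering trajectories yield a near-optimal policy after one regression per step of the horizon. We prove that no such reduction exists in general. There are two-action MDPs of horizon $H$, with logged trajectories covering *every* policy, in which any learner that accesses the critic class through convex loss minimization needs more than $2^H$ trajectories or oracle calls to reach a fixed accuracy.

This obstruction is purely computational. We give a learner that competes with every $C$-covered policy at the minimax rate $\sqrt{C\log|\mathcal F|/N}$, up to horizon and logarithmic factors. The rate does not depend on the number of actions, and the learner needs no policy class, no density-ratio class and no knowledge of the behavior policy.

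## 1 Introduction

Offline RL asks for a good policy given only logged experience. Its theory seeks methods that use few samples and whose computation reduces to ordinary supervised learning. Li, Zhang and Jiang (2026) pursue both goals for the *actor*, treating a pessimistic *critic* as an oracle. The implementations of that oracle which they describe require Bellman completeness (Xie et al., 2021) or a class containing the right density ratio (Uehara et al., 2020). A more basic requirement is *all-policy realizability*: the critic class should represent $Q^\pi$ for every $\pi$. Unlike completeness, this property survives when the class is enlarged.

The prototypical reduction to supervised learning is fitted $Q$-iteration, which computes, for $h=H,\dots,1$,

$$
f_h\in\arg\min_{f\in\mathcal F_h}\ \widehat{\mathbb E}\Big[\big(f(s_h,a_h)-r_h-\max_a f_{h+1}(s_{h+1},a)\big)^2\Big].\tag{1}
$$

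Under completeness and coverage of all policies, these $H$ regressions suffice (Chen and Jiang, 2019; Duan et al., 2021). For *linear* classes, all-policy realizability can replace completeness when the data are trajectories (Tkachuk et al., 2024), and $H$ convex regressions again suffice (Zheng, 2026). This suggests that completeness might be dispensable for general critics too, both statistically and computationally.

We show that the two questions have opposite answers.

- **Regression is exponentially insufficient.** In Section 3, we construct instances with trajectory data, polynomial coverage of all policies, and a convex critic class that realizes every $Q^\pi$ exactly. Every learner based on convex loss minimization needs more than $2^H$ trajectories or oracle calls on them. The bound is unconditional, and it allows arbitrary adaptive choices of losses, targets and weights.

- **The optimal statistical rate is attainable.** In Section 4, we give an algorithm that needs only all-policy realizability and coverage of the comparator. Its error is optimal, up to logarithms, in the sample size, the coverage coefficient and the complexity of the class. It solves the instances of Section 3 with $\mathrm{poly}(H)$ trajectories.

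## 2 Preliminary

**Markov decision processes.** An MDP has layers $\mathcal S_1,\dots,\mathcal S_H$, actions $\mathcal A$, transition kernel $P$ and initial distribution $d_0$. States and actions are finite but arbitrarily numerous. Rewards $r_h\in[0,1]$ have mean $R(s,a)$, and values are normalized so that $Q_h^\pi\in[0,1]$. Policies are Markov and may be randomized. We write $J(\pi)$ for the expected return, $V_h^\pi$ for the state value, $d_h^\pi$ for the law of $(s_h,a_h)$, and $\pi^\star$ for an optimal policy.

**Offline RL.** The data are $N$ i.i.d. trajectories of an unknown behavior policy, which may depend on the history. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data, and also its state marginal. The coverage coefficient of a policy is

$$
C^\pi=\max_{h,s,a}\ d_h^\pi(s,a)/\mu_h(s,a),\qquad 0/0:=0 .
$$

**Assumption 1 (All-Policy Realizability).** Each $\mathcal F_h$ is a class of at most $M$ functions $\mathcal S_h\times\mathcal A\to[0,1]$, where $M\ge2$. For every $\pi$ and $h$, some $f\in\mathcal F_h$ satisfies $\|f-Q_h^\pi\|_\infty\le\zeta$.

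An infinite class is handled by taking $\mathcal F_h$ to be a sup-norm cover.

**Math notation.** We write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, $(PU)(s,a)=\mathbb E[U(s')\mid s,a]$, $\nu(U)=\sum_s\nu(s)U(s)$ and $x_+=\max\{x,0\}$. Empirical averages are denoted by $\widehat{\mathbb E}$, and $\lesssim$ hides absolute constants.

## 3 Hardness of Regression-Based Learning

We first define the class of algorithms that the lower bound covers.

**Definition 1 (Regression-Based Learners).** A *convex oracle* receives any differentiable convex function of $f=(f_1,\dots,f_H)$ and returns an exact minimizer over $\operatorname{conv}\mathcal F_1\times\dots\times\operatorname{conv}\mathcal F_H$. Its tie-breaking rule is part of the instance. A *regression-based learner* accesses the critic class only through this oracle. It may randomize, choose queries adaptively, evaluate the returned functions everywhere, and perform unlimited computation of its own.

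When the critic class is convex, Eq. (1) is one such query. So are weighted and multi-step regressions, expectile regression, and the critic update of conservative $Q$-learning (Kumar et al., 2020). The learner may build any actor from the data and the returned critics.

**Theorem 1 (Failure of Regression).** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $H$. For every regression-based learner using at most $2^H$ trajectories and $2^H$ oracle calls, there is an instance in which:*

1. *there are two actions, the behavior policy is Markov, and $C^\pi=O(H^{22})$ for every policy $\pi$;*
2. *Assumption 1 holds with $\log M=O(H^2)$ and $\zeta=2^{-H}$, and $\operatorname{conv}\mathcal F_h$ contains every $Q_h^\pi$ exactly;*
3. *the output $\hat\pi$ satisfies $J(\pi^\star)-J(\hat\pi)\ge c$ with probability at least $0.9$.*

The proof is in Appendix B. We have not optimized $c$ or the exponent $22$.

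**Fake states.** At a typical *real* state of the construction, action $1$ keeps the agent on a path to the reward and action $0$ does not. At a *fake* state, both actions have the same effect. Some fake states are good and some are bad, and the behavior policy tends to play $1$ at the good ones. In the log, fake states therefore look exactly like real states.

No policy can affect what happens at a fake state. Consequently, realizability does not force the class to represent the probability of reaching one. We use this freedom to cancel every correlation between the hidden part of $Q_h^\pi$ and the observed trajectory. The cancellation at layer $h$ needs fake states at layer $h+1$, but mostly after rarely logged actions. Their frequency can thus decay geometrically with depth. They are exposed only by the final reward, with probability below $2^{-H}$.

**Implications.** The optimality condition of a convex problem involves a candidate function only through its inner product with a gradient. Since the hidden part of $Q^\pi_h$ is uncorrelated with every gradient the learner can produce, the oracle never has to reveal it. Under Bellman completeness, Eq. (1) succeeds in this same oracle model. Completeness therefore has a computational role that all-policy realizability cannot fill, even with trajectories and full coverage.

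## 4 Attaining the Optimal Statistical Rate

We now show that dropping completeness does not worsen the statistical rate, even when only the comparator is covered.

Fix $C\ge1$. A *weight* at layer $h$ is a function $w:\mathcal S_h\times\mathcal A\to[0,C]$. Define

$$
\langle w,f\rangle=\mathbb E_{\mu_h}[wf],\qquad |w|=\langle w,1\rangle,\qquad \nu_w(U)=\langle w,PU\rangle .
$$

Thus $\nu_w$ is a measure on $\mathcal S_{h+1}$ of mass $|w|$. Since $\mu_h$ flows into $\mu_{h+1}$, we have $\nu_w\le C\mu_{h+1}$. By convention $w_0\equiv1$, $|w_0|=1$ and $\nu_{w_0}=d_0$.

For weights $b$ and $w$ at layers $h-1$ and $h$, let

$$
G_h(b;w,\pi)=\min_{f\in\mathcal F_h}\big\{\nu_b(f(\cdot,\pi))-\langle w,f\rangle\big\}.
$$

This function is concave in $(w,\pi)$. For any weights $w_1,\dots,w_H$, the Bellman equations telescope to

$$
J(\pi)=\sum_h\big[\langle w_h,R\rangle+\nu_{w_{h-1}}(V_h^\pi)-\langle w_h,Q_h^\pi\rangle\big].
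$$

Under Assumption 1, every choice of weights therefore gives a certificate:

$$
J(\pi)\ \ge\ \underbrace{\sum_h\big[\langle w_h,R\rangle+G_h(w_{h-1};w_h,\pi_h)\big]}_{\mathrm{Cert}(w,\pi)}-\zeta\sum_h\big(|w_{h-1}|+|w_h|\big).\tag{2}
$$

The difficulty is to find weights with a large certificate when no class of density ratios is available.

### 4.1 Dual Solutions Are Value Functions

Fix a penalty $\theta\in[0,1/H]$ and let $\theta_h=(H-h+1)\theta$. For a measure $\nu$ on $\mathcal S_h$ and state functions $U=(U_h,\dots,U_H)$, with $U_{H+1}=0$, define

$$
D_h(\nu,U)=\nu(U_h)+C\sum_{t\ge h}\mathbb E_{\mu_t}\big[(R-\theta+PU_{t+1}-U_t)_+\big],\qquad \Phi_h(\nu)=\inf_U D_h(\nu,U).
$$

Set $D_{H+1}=\Phi_{H+1}=0$. This is the dual of maximizing the reward $R-\theta$ over occupancies bounded by $C\mu$. Telescoping $U$ along a policy $\pi$ gives

$$
\Phi_1(d_0)\ge J(\pi)-H\theta\qquad\text{whenever }C^\pi\le C.\tag{3}
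$$

The *clipping* $V$ of $U$ is defined backward from $V_{H+1}=0$. Let $q_t=R-\theta+PV_{t+1}$, and let $V_t(s)$ be the point of $[\min_a q_t(s,a),\max_a q_t(s,a)]$ nearest to $U_t(s)$.

**Lemma 2 (Clipping).** *The map $U\mapsto V$ is continuous, and there is a policy $\pi$ with $V_t=V_t^\pi-\theta_t$ for all $t\ge h$. If $0\le\nu\le C\mu_h$, then $D_h(\nu,V)\le D_h(\nu,U)$. In particular, $\Phi_h(\nu)$ is attained by functions with values in $[-1,1]$.*

So the dual problem needs only backups of true value functions, and these are realizable.

### 4.2 Matching, Mixing and Certifying

We may assume $N\ge2H$ and $\zeta\ge1/N$. For each candidate value of $C$, set

$$
n=\Big\lfloor \frac N{2H}\Big\rfloor,\quad \iota=\log\frac{4HNM^3}{\delta},\quad \varepsilon=\sqrt{\frac{C\iota}{n}},\quad \eta=\frac\varepsilon C,
$$

$$
\Lambda=\log(eMN),\quad \xi=\sqrt{\zeta\Lambda},\quad \tau=\frac\xi\Lambda,\quad \theta=36(\varepsilon+\xi).
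$$

Split the data into $H$ folds of $n$ trajectories and a validation set of $Hn$ trajectories.

**Matching.** Given a weight $b$ at layer $h-1$ and a guess $g\in\mathcal F_h$, make one pass through fold $h$. Start with $p_1$ uniform on $\mathcal F_h$. At step $i$, let $f_i$ be the mean of $p_i$, let $\pi_i$ be greedy for $f_i$, and let $v_i=C\,\mathbf 1\{g-\theta_h>f_i\}$. Using the $i$th trajectory, update

$$
\ell_i(f)=b(s_{h-1},a_{h-1})f(s_h,\pi_i)-v_i(s_h,a_h)f(s_h,a_h),\qquad p_{i+1}(f)\propto p_i(f)e^{-\eta\ell_i(f)}.\tag{4}
$$

Return the pointwise averages $w^g=\frac1n\sum_iv_i$ and $\pi^g=\frac1n\sum_i\pi_i$.

**Mixing.** The right guess depends on the weight that the guess produces. We resolve this circularity with a fixed-point argument, which needs continuity. For any function $Q$ on layer $h$, define a distribution on $\mathcal F_h$ by

$$
\sigma_Q(g)\propto\exp(-\|g-Q\|_\infty/\tau).
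$$

**Certifying.** On the validation set, abbreviate $w_h(s_h,a_h)$ by $w_h$ and define

$$
\mathrm{Score}=\sum_h\min_{f\in\mathcal F_h}\widehat{\mathbb E}\Big[w_h\big(r_h-f(s_h,a_h)\big)+w_{h-1}f(s_h,\pi_h)-(\xi+8\varepsilon)(w_{h-1}+w_h)\Big]-H\varepsilon.\tag{5}
$$

> **Algorithm 1: Match, Mix, Certify**
>
> For each $C\in\{1,2,4,\dots\}$ with $H\theta\le1$, and each $(g_1,\dots,g_H)\in\mathcal F_1\times\dots\times\mathcal F_H$:
>
> 1. For $h=1,\dots,H$, run Eq. (4) with $b=w_{h-1}$ for every $g\in\mathcal F_h$, and set $(w_h,\pi_h)=\sum_g\sigma_{g_h}(g)\,(w^g,\pi^g)$.
> 2. Score the resulting candidate by Eq. (5).
>
> **Output** the policy $\hat\pi$ with the highest score, or any policy if there is no candidate.

### 4.3 Guarantee

**Theorem 3 (Optimal Rate without Completeness).** *Under Assumption 1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, simultaneously for all policies $\pi$,*

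$$
J(\pi)-J(\hat\pi)\ \lesssim\ H\sqrt{\frac{C^\pi H\log(MN/\delta)}{N}}+H\sqrt{\zeta\log(MN)} .
$$

The second term is dominated by the first when $\zeta\le1/N$. Since $H\log M$ bounds the log-size of the product class, the first term has the form that Xie et al. (2021) obtain *with* completeness, minus their policy-class term. A standard bandit argument shows that its dependence on $C^\pi$, $M$ and $N$ is optimal up to logarithms.

**Proposition 4 (Minimax Lower Bound).** *Let $C,M\ge2$. For every learner there is an instance with $H=1$, $\zeta=0$ and $C^{\pi^\star}\le C$ on which the expected suboptimality is $\Omega(\min\{1,\sqrt{C\log M/N}\})$.*

The proofs are in Appendix C.

**Consequences.** On the instances of Theorem 1, Algorithm 1 reaches any fixed accuracy with $\mathrm{poly}(H)$ trajectories once $H$ is large. This establishes the exponential gap.

For bounded $d$-dimensional linear classes with values scaled to $[0,H]$, Theorem 3 gives accuracy $\epsilon$ from $\widetilde O(C^\pi H^5d/\epsilon^2)$ trajectories. The bound of Tkachuk et al. (2026) is $\widetilde O(C^3H^7d^3/\epsilon^2)$, where $C$ must cover all policies.

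## 5 Conclusion

Under all-policy realizability, dropping Bellman completeness leaves the minimax rate unchanged up to horizon and logarithmic factors. It does destroy the reduction to convex regression, even with trajectories that cover every policy.

Theorem 1 is an oracle lower bound for convex losses over convex classes. It does not address nonconvex oracles, including exact least squares over a nonconvex class. Its construction also uses the fact that the behavior probabilities are not logged. Algorithm 1 enumerates the class, and we do not know whether its dependence on $H$ and $\zeta$ is optimal.

## A Related Work

Earlier lower bounds for offline RL under realizability are statistical. Foster et al. (2022) allow all-policy realizability, but their data are not the full occupancy of a behavior policy. Jia et al. (2024) and Liu et al. (2026) allow trajectories, but realize only the value function of one target policy. The instances of Theorem 1 are statistically easy. From Foster et al. and Jia et al. we borrow the device of hiding latent types in a large state space, and from Jia et al. the geometric decay of the informative mass. Golowich et al. (2024) separate exploration in *online* RL from regression.

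On the positive side, Weisz et al. (2023) observed that mixing the best and worst actions realizes any intermediate value. Tkachuk et al. (2024, 2026) and Zheng (2026) use this observation to skip states in linearly realizable MDPs, and the first part of Lemma 2 rests on it as well. The cancellation in the second part is a one-sided analogue of the on-policy contraction of Tsitsiklis and Van Roy (1997).

Certificates like Eq. (2) come from minimax weight learning (Uehara et al., 2020; Jiang and Huang, 2020). Q-MMR (Li and Jiang, 2026) gives a moment-matching certificate for policy evaluation. Linear programs with bounded density ratios appear in Zhan et al. (2022) and Ozdaglar et al. (2023), who assume a realizable weight class. Fitting a policy against $Q$-function tests, as in Eq. (4), follows the imitation method of Moulin et al. (2025). Proposition 4 is the usual contextual-bandit lower bound (Rashidinejad et al., 2021).

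## B Omitted Details for Section 3

### B.1 Construction

For $2\le h\le H$, let

$$
\kappa_h=\frac1{8h^2},\qquad \omega_h=\frac{\kappa_h^4}{128},\qquad \beta_h=2^{-h},\qquad \rho_h=\beta_h\omega_h .
$$

For $2\le h<H$, let $\lambda_h=\rho_{h+1}/(1-\rho_{h+1})$ and $p_h=\kappa_h^2\omega_{h+1}/16$. Note that $\lambda_h\le\kappa_h/4$.

**Latent dynamics.** The actions are $0$ and $1$. Layer $h$ has a finite set of *types* with a distribution $\mathsf T_h$. For $h\ge2$ there is also an *idle* state $o_h$, and every type is either real or fake, with

$$
\mathsf T_h=(1-\rho_h)\mathsf T_h^{\rm real}+\rho_h\mathsf T_h^{\rm fake}.
$$

For $h<H$, each type and each idle state carries numbers $0\le x_a\le u_a\le1$. Action $a$ leads to

- a draw from $\mathsf T_{h+1}^{\rm real}$ with probability $x_a$;
- a draw from $\mathsf T_{h+1}^{\rm fake}$ with probability $u_a-x_a$;
- the state $o_{h+1}$ with probability $1-u_a$.

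Rewards occur only at layer $H$. The behavior policy is uniform at layers $1$ and $H$ and at idle states. Each layer also has *nominal values* $m_{h,a}$, defined below.

**First and last layers.** The initial type $z$ is uniform on $\{0,1\}$. It has $u_0=u_1=1$, $x_z=1$ and $x_{1-z}=1-2\rho_2$. Put $m_{1,a}=1-\rho_2$.

Layer $H$ has one real type, with reward $1$, and one fake type. The fake type and $o_H$ have reward $0$. At this layer let $x_a$ denote the reward, and put $m_{H,a}=1-\rho_H$.

**Middle layers.** Fix $2\le h<H$ and drop the subscript $h$. Every type contains a bit $j$ with $\Pr(j=1)=\kappa$. The behavior policy plays $a=j$ with probability $1-p$. Conditioning on $a$ below always refers to this logged action. Define

$$
c_0=\kappa,\qquad c_1=1-\kappa,\qquad \bar c=\mathbb E[c_j]\in[\kappa,2\kappa],\qquad m_a=\mathbb E[c_j\mid a]\in(\kappa,1-\kappa).
$$

Each action is logged with probability at least $\kappa$, so $\Pr(j\ne a\mid a)\le p/\kappa$. The idle state has $x_a=\bar c$ and $u_a=(1+\lambda)\bar c$.

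For each $(j,a)$, define a distribution $\Gamma_{j,a}$ over pairs $(x,u)$ as follows.

1. Let $c'$ lie on the opposite side of $m_a$ from $c_j$, at distance $\min\{|c_j-m_a|,\kappa/2\}$.
2. Draw $x\in\{c_j,c'\}$ with mean $m_a$.
3. Given $x$, draw $u\in\{(1+\lambda)x,1\}$ with mean $u^*_{j,a}:=(1+\lambda)\max\{c_j,c'\}$.

Here $u^*_{j,a}\le1-\kappa/4$. Hence $\Pr(x=c_j)\ge\kappa/2$ and $\Pr(u=(1+\lambda)x\mid x)\ge\kappa/4$. The excess $e_a=\mathbb E[u^*_{j,a}\mid a]-(1+\lambda)m_a$ satisfies

$$
0\le e_a\le2\,\mathbb E\big[|c_j-m_a|\ \big|\ a\big]\le4p/\kappa .
$$

To draw a type from $\mathsf T_h$, first draw $j$. Then, independently of $j$, choose one of two cases.

- With probability $\beta$ the type is *perturbed*. Draw $(x_a,u_a)\sim\Gamma_{j,a}$ independently for $a=0,1$.
- Otherwise the type is *plain*. Set $x_a=m_a$ and $u_a=(1+\lambda)m_a-\beta e_a/(1-\beta)$.

Plain types satisfy $x_a\le u_a$, because $\beta e_a/(1-\beta)\le8\beta p/\kappa=\kappa\rho_{h+1}\le\lambda m_a$.

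Given $j$, a perturbed type has both pairs equal to $(c_j,(1+\lambda)c_j)$ with probability at least $\kappa^4/64=2\omega$. Mark such types as fake using an extra coin, chosen so that $\Pr(\text{fake}\mid j,\text{perturbed})=\omega$. All remaining types are real. Then $\Pr(\text{fake})=\rho$, and $j$ is independent of being fake. By construction,

$$
\mathbb E[x_a\mid a]=m_a\quad\text{and}\quad\mathbb E[u_a\mid a]=(1+\lambda)m_a\qquad\text{under both }\mathsf T_h\text{ and }\mathsf T_h^{\rm fake}.\tag{6}
$$

There are $O(1)$ types per layer, and each has probability at least $2^{-H}H^{-O(1)}$. For the outcome $u=1$ in step 3, this follows because its conditional probability is either zero or at least $|c_j-m_a|\ge\kappa p/2$.

**Observed states.** Let $S=2^{4H}$. The states at layer $h$ are $\{1,\dots,S\}$, together with $o_h$ when $h\ge2$. Label the non-idle states independently with types from $\mathsf T_h$. Whenever the latent dynamics select a type, the state is uniform among those with that label. We will use only labelings in which every type occurs.

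**Critic class.** Let $x(s,a)$ be the value of $x_a$ at state $s$. Let $\bar x(s,a)=m_{h,a}$ at non-idle states and $\bar x=x$ at idle states. Let $X\subset\{\pm1\}^S$ be the set from Lemma 9 with $r=H$, extended by zero to idle states. The class $\mathcal F_h$ consists of

$$
B+\Delta\,x(s,a)\qquad\text{and the decoys}\qquad B+\Delta\,\bar x(s,a)+2\chi_a(s),
$$

where $\chi_0,\chi_1\in X$ and $(B,\Delta)$ ranges over the grid of spacing $2^{-H}$ in $[0,1]\times[-1,1]$. Thus $\log|\mathcal F_h|=O(H^2)$, and the decoys do not depend on the labeling.

These functions take values in $[-3,4]$. Applying $y\mapsto(y+3)/7$ to them and to the final reward gives the normalization of Section 2 and divides all gaps by $7$. We work before this rescaling.

### B.2 Properties of the Construction

**Lemma 5 (Realizability, Coverage and Gap).** *Every policy satisfies $Q_h^\pi=B+\Delta x$ for some $B\in[0,1]$ and $\Delta\in[-1,1]$, and has $C^\pi=O(H^{22})$. At an initial state of type $z$, action $1-z$ is suboptimal by at least $\rho_2$.*

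*Proof.* **Realizability.** Fix $\pi$. For $h\ge2$, let $B_h=V_h^\pi(o_h)$, and let $B_h+\Delta_h$ be the mean of $V^\pi_h$ at a state drawn from $\mathsf T_h^{\rm real}$. We claim that the mean under $\mathsf T_h^{\rm fake}$ equals $B_h$.

The claim holds at layer $H$, where also $Q_H^\pi=x$. If it holds at layer $h+1$, then

$$
Q_h^\pi=B_{h+1}+\Delta_{h+1}x .
$$

A fake state at layer $h$ has $x_0=x_1=c_j$, so its value is $B_{h+1}+\Delta_{h+1}c_j$ whatever $\pi$ does there. The mean of this value is $B_{h+1}+\Delta_{h+1}\bar c=B_h$. This completes the induction.

**Gap.** For $\pi^\star$, we have $\Delta_H=1$ and, inductively, $\Delta_h=(\mathbb E_{\rm real}\max_ax_a-\bar c)\Delta_{h+1}$. Under $\mathsf T_h$ the mean of $x_1$ is $m_1\ge1-2\kappa_h$. Under $\mathsf T_h^{\rm fake}$ it is $\bar c\le m_1$. Hence $\mathbb E_{\rm real}x_1\ge m_1$, and

$$
\Delta_2\ge\prod_{h\ge2}(1-4\kappa_h)\ge\tfrac12 .
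$$

The wrong first action loses $2\rho_2\Delta_2\ge\rho_2$.

**Coverage.** Under any policy, the state at layer $h+1$ is a mixture of three fixed distributions: real, fake and idle. For $2\le h<H$, Eq. (6) shows that the behavior policy gives them masses at least $\kappa_h$, $\lambda_h\kappa_h$ and $\kappa_h/2$.

Plain, fake and idle states all have $u_a-x_a\le\lambda_h$. Perturbed types have mass at most $2\beta_h$ under $\mathsf T_h^{\rm real}$. So every policy reaches a fake state at layer $h+1$ with probability at most $\lambda_h+2\beta_h\le5\lambda_h/\omega_{h+1}$.

The state density ratio is therefore $O(\kappa_H^{-5})$ at these layers, and it is at most $2$ at layers $1$ and $2$. Every action is logged with probability $\Omega(\kappa_H^6)$. Thus $C^\pi=O(\kappa_H^{-11})=O(H^{22})$. ∎

Let $I_h$ indicate that $s_h$ is not idle. Call $O=(I_1,a_1,\dots,I_H,a_H)$ the *record* of a behavior trajectory.

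**Lemma 6 (No Linear Signal).** *On the event $I_h=1$, we have $\mathbb E[x(s_h,a')\mid O]=m_{h,a'}$ for both actions $a'$.*

*Proof.* **The past.** We claim that, given the record before layer $h$ and $I_h=1$, the type has law $\mathsf T_h$. This is immediate for $h=1,2$. Suppose it holds at a middle layer $h$. Given the record through $a_h$, the odds of a fake successor against a real one are $\lambda_h$. This follows from Eq. (6) if $I_h=1$, and from the definition of $o_h$ otherwise. Since $\lambda_h=\rho_{h+1}/(1-\rho_{h+1})$, the claim holds at layer $h+1$.

**The future.** We claim that $(a_h,I_{h+1},\dots,a_H)$ has the same law starting from $\mathsf T_h^{\rm real}$ as from $\mathsf T_h^{\rm fake}$. This is clear at layer $H$. Suppose it holds at layer $h+1$. Then, given $I_{h+1}$, the later record is independent of everything before layer $h+1$. By Eq. (6) and the independence of $j$ from being fake, $(a_h,I_{h+1})$ has the same law under $\mathsf T_h$ and $\mathsf T_h^{\rm fake}$. It therefore has that law under $\mathsf T_h^{\rm real}$ too, which proves the claim at layer $h$.

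**The present.** By the two claims, the law of the type given $O$ is $\mathsf T_h$ conditioned only on $a_h$ and, if $h<H$, on $I_{h+1}$. At layers $1$ and $H$ this conditioning has no effect.

At a middle layer, condition further on $j$ and on whether the type is plain. A plain type has $x_{a'}=m_{a'}$. For a perturbed type, the action depends only on $j$, and

$$
\Pr(I_{h+1}=1\mid j,a_h,x_0,x_1)=u^*_{j,a_h}
$$

does not depend on $(x_0,x_1)$. So $x_{a'}$ keeps its mean $m_{a'}$. ∎

### B.3 Proof of Theorem 1

Parts 1 and 2 follow from Lemma 5. For part 3 we may take $N=2^H$. All $o(1)$ terms refer to $H\to\infty$.

Let $\mathcal F^0$ be the product over layers of the convex hulls of the decoys. For each convex loss, fix a minimizer over $\mathcal F^0$. The oracle returns this function whenever it also minimizes the loss over the full hull. Otherwise it returns any minimizer.

Define the *simulated run* of the learner by two changes: every query is answered by its fixed minimizer over $\mathcal F^0$, and every final reward is replaced by $I_H$. The simulated run depends only on the learner's seed and on the *view*, which consists of the observed states and actions. Let $\mathcal B$ be the event that at least one of the following occurs.

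- (a) Some trajectory ends at a fake state.
- (b) Some simulated answer is not a minimizer over the full hull.
- (c) The simulated output satisfies $\sum_{s=1}^S\hat\pi(1-z_s\mid s)<S/4$, where $z_s$ is the label of initial state $s$.

Outside $\mathcal B$, the actual and simulated runs coincide. Every initial state has probability at least $1/(2S)$, so the output takes the wrong first action with probability at least $1/8$. By Lemma 5, it loses at least $\rho_2/8$. It remains to show that $\Pr(\mathcal B)=o(1)$.

**An ideal experiment.** First draw the $N$ latent trajectories. In each layer, give the non-idle visits distinct uniformly random names in $\{1,\dots,S\}$. Label the named states by the visited types, and label the other states independently from $\mathsf T_h$.

In this experiment, condition on the view and the seed. Within one layer, distinct visited states belong to distinct trajectories, so all labels in the layer are independent. Let $\varphi=x-\bar x$. By Lemma 6, for each fixed layer and action, the variables $\varphi(s,a)$ are independent and centered, with values in $[-1,1]$.

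Consider a simulated query with answer $f^0$. Let $\gamma$ be the negative gradient of its loss at $f^0$, which is fixed by the conditioning. By first-order optimality, $f^0_h$ maximizes $\gamma_h^\top f$ over the hull of the decoys in each layer. By convexity of the loss, $f^0$ is also optimal over the full hull unless some function $B+\Delta x$ has a larger inner product with $\gamma_h$ than every decoy.

Since $B+\Delta x=B+\Delta\bar x+\Delta\varphi$ and $|\Delta|\le1$, this requires, for some $h$ and $a$,

$$
\Big|\sum_s\gamma_h(s,a)\varphi(s,a)\Big|>2\max_{\chi\in X}\sum_s\gamma_h(s,a)\chi(s).
$$

By Lemma 9, each such event has probability at most $4^{-H}$. So (b) has probability at most $2^H\cdot2H\cdot4^{-H}=o(1)$.

Given the view, the bits $z_s$ are independent and uniform, so (c) has probability at most $e^{-S/8}$ by Hoeffding's inequality. Event (a) has probability at most $N\rho_H=\omega_H=o(1)$. Thus $\mathcal B$ has probability $o(1)$ in the ideal experiment.

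**The actual experiment.** Let $n_h(z)$ count the states in layer $h$ with label $z$. Let $\mathcal E$ be the event that

$$
n_h(z)\ge\Big(1-\frac1{4NH}\Big)S\,\mathsf T_h(z)\qquad\text{for all }h,z .
$$

Chebyshev's inequality gives $\Pr(\mathcal E^c)\le H^{O(1)}2^{-H}$. On $\mathcal E$, every type occurs and every non-idle state has behavior probability at most $2/S$. Some non-idle state is then visited twice with probability at most $2HN^2/S=o(1)$.

Take any outcome, consisting of labels, latent trajectories and names, that lies in $\mathcal E$ and has no repeated name. The ratio of its actual probability to its ideal probability is at most

$$
\prod_{\text{non-idle visits}}\frac{S\,\mathsf T_h(z)}{n_h(z)}\le\Big(1-\frac1{4NH}\Big)^{-NH}\le2 .
$$

Hence $\Pr(\mathcal B\mid\mathcal E)=o(1)$ in the actual experiment. For large $H$, some labeling in $\mathcal E$ therefore has $\Pr(\mathcal B)\le0.1$. After rescaling, this proves the theorem with $c=\rho_2/56$. ∎

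## C Omitted Details for Section 4

### C.1 Proof of Lemma 2

Continuity is clear from the recursion. Each $V_t(s)$ is a convex combination of the numbers $q_t(s,a)$. Use its coefficients as $\pi_t(\cdot\mid s)$. Backward induction then gives $V_t=V_t^\pi-\theta_t\in[-1,1]$.

Let $y_t=(V_t-U_t)_+$. Checking the three possible positions of $U_t(s)$ relative to the clipping interval gives

$$
(q_t-V_t)_+=(q_t-U_t)_+-y_t .
$$

Since $V_{t+1}\le U_{t+1}+y_{t+1}$, it follows that

$$
(q_t-V_t)_+\le(R-\theta+PU_{t+1}-U_t)_++Py_{t+1}-y_t .
$$

We have $\mathbb E_{\mu_t}[Py_{t+1}]=\mu_{t+1}(y_{t+1})$, so the last two terms telescope. Therefore

$$
D_h(\nu,V)-D_h(\nu,U)\le\nu(y_h)-C\mu_h(y_h)\le0 .\qquad∎
$$

### C.2 Analysis of One Layer

Fix $C$ with $H\theta\le1$. Then $\varepsilon,\xi\le1/36$, $\zeta\le\xi$, $\tau\le\xi$ and $C\le N$. Fix a layer $h$ and a weight $b$ at layer $h-1$ that does not depend on fold $h$. For a function $q$ on layer $h$, let

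$$
\Psi(q)=\inf_{U:\mathcal S_h\to\mathbb R}\big\{\nu_b(U)+C\,\mathbb E_{\mu_h}[(q-U)_+]\big\}.
$$

This is finite because $\nu_b\le C\mu_h$. It is monotone in $q$, and $\Psi(q+t)=\Psi(q)+t|b|$ for constants $t$. Hence it is $|b|$-Lipschitz in the sup norm.

**Lemma 7 (Matching).** *With probability at least $1-M^3e^{-\iota}$, every $g\in\mathcal F_h$ satisfies*

$$
G_h(b;w^g,\pi^g)+\langle w^g,g-\theta_h\rangle\ \ge\ \Psi(g-\theta_h)-\varepsilon-2\varepsilon(|b|+|w^g|).
$$

*Proof.* Fix $f,g\in\mathcal F_h$. Given the earlier trajectories, $\ell_i(f)$ has mean

$$
L_i(f)=\nu_b(f(\cdot,\pi_i))-\langle v_i,f\rangle .
$$

Let $Y_i\le2C$ be the value of $b+v_i$ on trajectory $i$. For all $f'\in\mathcal F_h$ we have $|\ell_i(f)-\ell_i(f')|\le Y_i$, and $\eta Y_i\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$,

$$
\frac{p_i(f)}{p_{i+1}(f)}=\sum_{f'}p_i(f')e^{\eta(\ell_i(f)-\ell_i(f'))}\le1+\eta\big[\ell_i(f)-\ell_i(f_i)+2\varepsilon Y_i\big].
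$$

The conditional mean of this ratio is thus at most $e^{\eta A_i}$, where

$$
A_i=L_i(f)-L_i(f_i)+2\varepsilon(|b|+|v_i|).
$$

It follows that $p_{k+1}(f)^{-1}\exp(-\eta\sum_{i\le k}A_i)$ is a nonnegative supermartingale with initial value at most $M$. Since $p_{n+1}(f)\le1$, Markov's inequality gives

$$
\frac1n\sum_iA_i\ge-\frac\iota{\eta n}=-\varepsilon
$$

except with probability $Me^{-\iota}$. Take a union bound over $(f,g)$.

Let $U_i=\max_af_i(\cdot,a)$. The definitions of $\pi_i$ and $v_i$ give

$$
L_i(f_i)+\langle v_i,g-\theta_h\rangle=\nu_b(U_i)+C\,\mathbb E_{\mu_h}[(g-\theta_h-f_i)_+]\ge\Psi(g-\theta_h),
$$

because $f_i\le U_i$. Average over $i$ and combine the last two displays. Finally, $\min_f\frac1n\sum_iL_i(f)=G_h(b;w^g,\pi^g)$. ∎

**Lemma 8 (One Guess per Layer).** *On the event of Lemma 7, there is $g^\circ\in\mathcal F_h$ such that $(w,\pi)=\sum_g\sigma_{g^\circ}(g)(w^g,\pi^g)$ satisfies*

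$$
G_h(b;w,\pi)+\langle w,R-\theta\rangle+\Phi_{h+1}(\nu_w)\ \ge\ \Phi_h(\nu_b)-(2\varepsilon+8\xi)(1+|b|+|w|).
$$

*Proof.* **Fixed point.** Let $K$ be the set of $U=(U_{h+1},\dots,U_H)$ with values in $[-1,1]$. It is a single point if $h=H$. For $U\in K$ with clipping $V$, set

$$
Q(U)=R-\theta+PV_{h+1}+\theta_h,\qquad w(U)=\sum_g\sigma_{Q(U)}(g)\,w^g .
$$

By Lemma 2, both maps are continuous, and $Q(U)$ is the layer-$h$ $Q$-function of a policy. The correspondence

$$
U\ \mapsto\ \arg\min_{U'\in K}D_{h+1}(\nu_{w(U)},U')
$$

has nonempty convex values and a closed graph. By Lemma 10 it has a fixed point $U^*$.

Let $V$ be the clipping of $U^*$, and put $Q=Q(U^*)$, $q=Q-\theta_h$ and $w^*=w(U^*)$. By Assumption 1, choose $g^\circ\in\mathcal F_h$ with $\|g^\circ-Q\|_\infty\le\zeta$. Write $\sigma=\sigma_{g^\circ}$.

**Rounding.** Since $\zeta/\tau=\xi$, the ratio $\sigma_Q/\sigma$ lies in $[e^{-2\xi},e^{2\xi}]$. Hence $w^*$ and $w$ differ pointwise by at most $3\xi w$. On $K$, the functions $D_{h+1}(\nu_w,\cdot)$ and $D_{h+1}(\nu_{w^*},\cdot)$ therefore differ by at most $3\xi|w|$. The fixed-point property and Lemma 2 give

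$$
\Phi_{h+1}(\nu_w)\ge D_{h+1}(\nu_w,U^*)-6\xi|w|\ge D_{h+1}(\nu_w,V)-6\xi|w| .
$$

Using $D_{h+1}(\nu_w,V)=\langle w,PV_{h+1}\rangle+D_{h+1}(0,V)$, we obtain

$$
\langle w,R-\theta\rangle+\Phi_{h+1}(\nu_w)\ge\langle w,q\rangle+D_{h+1}(0,V)-6\xi|w| .\tag{7}
$$

**Averaging.** Let $d_g=\|g-g^\circ\|_\infty$. Then $\|g-Q\|_\infty\le2\xi+(d_g-\xi)_+$. Lemma 7 and the Lipschitz property of $\Psi$ give

$$
G_h(b;w^g,\pi^g)+\langle w^g,q\rangle\ge\Psi(q)-\varepsilon-\big(2\varepsilon+2\xi+(d_g-\xi)_+\big)(|b|+|w^g|).
$$

The normalizer of $\sigma$ is at least $1$, so $\sigma(g)\le e^{-d_g/\tau}$ and

$$
\sum_g\sigma(g)(d_g-\xi)_+\le M\tau e^{-\Lambda}\le\frac{\xi}{2N}.
$$

Also $|b|+|w^g|\le2N$. Averaging over $\sigma$ and using the concavity of $G_h$ yields

$$
G_h(b;w,\pi)+\langle w,q\rangle\ge\Psi(q)-\varepsilon-\xi-(2\varepsilon+2\xi)(|b|+|w|).\tag{8}
$$

Finally,

$$
\Psi(q)+D_{h+1}(0,V)=\inf_{U_h}D_h\big(\nu_b,(U_h,V)\big)\ge\Phi_h(\nu_b).
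$$

Combining this with Eqs. (7) and (8) proves the lemma. ∎

### C.3 Proof of Theorem 3

If $N<2H$, the bound is trivial. Increasing $\zeta$ to $1/N$ changes the bound by at most a constant factor. So the assumptions of Section 4.2 lose nothing.

Fix $C$ with $H\theta\le1$. For a candidate $(w,\pi')$, let

$$
W=\sum_{h=1}^H|w_h|,\qquad T=\sum_{h=1}^H(|w_{h-1}|+|w_h|)\le1+2W .
$$

**Every score is valid.** Condition on the $H$ folds, which fixes all candidates. Let $Z$ be the integrand in Eq. (5) for one candidate, one layer and one $f$, and let $Y=w_{h-1}+w_h\le2C$. Then $|Z|\le2Y$, so $|\eta Z|\le1$ and $Z^2\le8CY$. Lemma 11, with $Hn$ samples and $t=H\iota$, gives

$$
|\widehat{\mathbb E}Z-\mathbb EZ|\le8\varepsilon\,\mathbb EY+\varepsilon .
$$

By a union bound, this holds for all choices except with probability $2HM^{H+1}e^{-H\iota}\le\delta/(2N)$. Together with Eq. (2), it shows that every candidate satisfies

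$$
\mathrm{Cert}-(\xi+16\varepsilon)T-2H\varepsilon\ \le\ \mathrm{Score}\ \le\ \mathrm{Cert}-\xi T\ \le\ J(\pi').\tag{9}
$$

**Some score is high.** Choose $g_1,\dots,g_H$ in order using Lemma 8. The resulting $w_{h-1}$ depends only on the instance and on folds $1,\dots,h-1$, so Lemma 7 applies at each layer. The total failure probability is at most $HM^3e^{-\iota}\le\delta/(4N)$. Summing Lemma 8 over the layers gives

$$
\mathrm{Cert}-\theta W\ge\Phi_1(d_0)-(2\varepsilon+8\xi)(H+T).
$$

By Eqs. (3) and (9), for every $\pi$ with $C^\pi\le C$ this candidate has

$$
\mathrm{Score}\ge J(\pi)-H\theta+\theta W-(18\varepsilon+9\xi)T-H(4\varepsilon+8\xi)\ge J(\pi)-2H\theta .
$$

The last step uses $18\varepsilon+9\xi\le\theta/2$, $4\varepsilon+8\xi\le\theta/2$ and $T\le1+2W$.

**Conclusion.** The algorithm tries at most $N$ values of $C$, so all these events hold together with probability at least $1-\delta$. Given $\pi$ with $C^\pi<\infty$, let $C$ be the power of two in $[C^\pi,2C^\pi)$.

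If $H\theta\le1$, then $J(\hat\pi)$ is at least the highest score, so $J(\pi)-J(\hat\pi)\le2H\theta$. If $H\theta>1$, the same inequality holds because values lie in $[0,1]$. Substituting $\theta=36(\varepsilon+\xi)$ and $n\ge N/(4H)$ completes the proof. ∎

### C.4 Proof of Proposition 4

Take $d=\lfloor\log_2M\rfloor$ equally likely states and three actions. Actions $0$ and $1$ are each logged with probability $1/C$, and action $2$ has reward zero. For $z\in\{0,1\}^d$, actions $z_s$ and $1-z_s$ at state $s$ have Bernoulli rewards with means $\frac12+\Delta$ and $\frac12-\Delta$, where

$$
\Delta=\min\Big\{\tfrac14,\ \tfrac1{10}\sqrt{Cd/N}\Big\}.
$$

The class consists of these $2^d$ reward functions, and $C^{\pi^\star}=C$.

For vectors differing in one bit, the data laws have KL divergence at most $43N\Delta^2/(Cd)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $z$, any learner therefore takes a suboptimal action at each state with probability at least $1/4$. Each such action loses at least $2\Delta$, so the expected suboptimality is at least $\Delta/2$. ∎

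## D Technical Lemmas

**Lemma 9 (A Small Dominating Set of Signs).** *Let $S\ge2r$ be a power of two. There is a set $X\subset\{\pm1\}^S$ with $|X|\le2S^{2r}$ such that, for every $\gamma\in\mathbb R^S$ and all independent centered variables $\varphi_s\in[-1,1]$,*

$$
\Pr\Big(|\gamma^\top\varphi|>2\max_{\chi\in X}\gamma^\top\chi\Big)\le4^{-r}.
$$

*Proof.* Draw a uniformly random polynomial of degree less than $2r$ over the field with $S$ elements. Let $\chi_s$ be the first bit of its value at $s$, written as a sign. These signs are uniform and $2r$-wise independent. Let $X$ contain all possible outcomes and their negatives.

Given $\varphi$, draw independent signs $\psi_s$ with means $\varphi_s$. Unconditionally, they are independent and uniform. By Jensen's inequality and $2r$-wise independence,

$$
\mathbb E(\gamma^\top\varphi)^{2r}\le\mathbb E(\gamma^\top\psi)^{2r}=\mathbb E(\gamma^\top\chi)^{2r}\le\Big(\max_{\chi\in X}\gamma^\top\chi\Big)^{2r}.
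$$

Markov's inequality finishes the proof. ∎

**Lemma 10 (Kakutani, 1941).** *Let $K$ be a nonempty compact convex subset of a Euclidean space. If a correspondence $\Gamma$ from $K$ to itself has nonempty convex values and a closed graph, then $U\in\Gamma(U)$ for some $U\in K$.*

**Lemma 11 (Chernoff Bound).** *Suppose $\eta>0$ and $|\eta Z|\le1$. With probability at least $1-2e^{-t}$, the average of $k$ independent copies of $Z$ is within $\eta\,\mathbb EZ^2+t/(\eta k)$ of $\mathbb EZ$.*

*Proof.* The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\eta Z}\le\exp(\pm\eta\,\mathbb EZ+\eta^2\,\mathbb EZ^2)$. Multiply over the copies and apply Markov's inequality. ∎
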